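\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\DD{{\cal D}}
\def\MM{{\cal M}}
\def\NN{{\cal N}}
\def\ve{\varepsilon}
\def\op{{\rm op}}
\def\sign{\operatorname{sign}}

\title{Blind Calibration of Increasing Analytic Sensors from a Constant Number of Random Sparse Signals,\\ with Any Flat Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind calibration asks for the responses of the sensors of a compressed sensing device when the training signals are sparse but unknown. Message passing treats general transfer functions, but its analysis relies on a measurement matrix with independent entries. We prove that the randomness of the signals can replace that of the matrix. Let the sensors follow a known analytic transfer function that has positive slope, maps zero to zero, and has unknown parameters in a compact box. Let the real $M\times N$ measurement matrix be any fixed restricted isometry of order $s$ with flat entries, for instance $\pm1/\sqrt M$. Then a constant number of Gauss-Bernoulli signals, of sparsity between ${\rm polylog}\,N$ and $s/{\rm polylog}\,N$, suffices with high probability. Without noise, an iteration of convex programs and curve fits converges geometrically to the signals and determines every sensor, up to one common scale factor. The signal estimate is stable under small bounded noise. No prior distribution and no initial guess of the parameters is needed. For polynomial transfer functions with $r$ unknown coefficients, and for inverse transfer functions in an $r$-dimensional linear space, the algorithm uses $r+1$ signals, which is the minimum.
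\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse vector from few linear measurements, provided that the measurement process is known \cite{CT,Don}. In a physical device each sensor has its own response, often nonlinear, and this response has to be learned. In {\it blind calibration} it is learned from signals of which one knows only that they are sparse.

Sch\"ulke, Caltagirone, Krzakala and Zdeborov\'a \cite{SCKZ} posed this problem for a general transfer function and proposed a message passing algorithm for it. For multiplicative gains they observed that two or three signals are already enough. Their motivation was hardware. There, however, the matrix is imposed by the architecture, and is for example a part of a Hadamard or circulant matrix. The defects of the sensors may also vary smoothly across the array instead of being independent. We ask whether a handful of unknown signals can still calibrate such a device exactly.

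\subsection{Setting}

The $P$ unknown signals are the columns of $X\in\R^{N\times P}$. As in \cite{SCKZ}, the entries $x_{il}$ are independent, standard Gaussian with probability $\rho=K/N$, and zero otherwise. Sensor $\mu=1,\dots,M$ returns
\begin{equation}
y_{\mu l}=h(z_{\mu l}+w_{\mu l},d_\mu),\qquad\text{where}\qquad Z=AX,\quad A=\sqrt{M/K}\,F .
\end{equation}
The scaling gives the inputs $z_{\mu l}$ a variance close to one. The noise is arbitrary with $|w_{\mu l}|\le\Delta$, and may depend on $X$. The distortion parameters $d_\mu$ are arbitrary points of a known compact box $\DD\subset\R^r$, fixed before the signals are drawn. On the transfer function we assume:
\begin{itemize}
\item[(H)] $h$ is real analytic near $\R\times\DD$, with $h(0,d)=0$ and $\partial_zh(z,d)>0$.
\end{itemize}
The inverse $f_d$ of $h(\cdot,d)$ is the {\it calibration curve} of the sensor.

The matrix $F\in\R^{M\times N}$ is known and deterministic, with $3\le M\le N$ and columns $F_i$ of unit norm. Let $Q_{\mu i}=F_{\mu i}^2-1/M$. For an integer $s\le M$ and a number $0<\ve<1$ we assume:
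\begin{itemize}
\item[(F1)] {\it Restricted isometry:} $\frac12\|v\|^2\le\|Fv\|^2\le\frac32\|v\|^2$ for every $s$-sparse $v$.
\item[(F2)] {\it Flatness:} $|F_{\mu i}|\le(\log N)/\sqrt M$, \ $\|Q\|_\op\le\ve\sqrt{N/M}$, \ and $|\sum_iQ_{\mu i}|\le\ve N/M$ for every $\mu$.
\end{itemize}
Every matrix with entries $\pm1/\sqrt M$ satisfies (F2), since then $Q=0$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, written $|\cdot|$ in $\R^P$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Scalar functions and products of vectors act entrywise, and a dot denotes the scalar product in $\R^P$. Rows are written $z_\mu,y_\mu\in\R^P$.

\subsection{Relation to previous work}

Convex programs for multiplicative gains were introduced and tested numerically in \cite{GCD,BPGD}. The message passing approach of \cite{SCKZ} was developed in \cite{SCZ,GBKZ}. Its state evolution is derived in \cite{GBKZ} for matrices with independent entries and independent distortion parameters.

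The rigorous results that we know concern multiplicative gains. They cover identifiability for generic matrices \cite{LLB1}, signals in a known subspace \cite{LS}, and a new random matrix for each snapshot \cite{CJ}. For a Gaussian matrix and jointly sparse signals, the algorithm of \cite{LLB2} uses about $\sqrt K$ signals and a good initialization. For the full Fourier matrix, the guarantees of \cite{WC,SC} use at least of order $N$ signals, while \cite{SD} uses one signal and a short inverse filter. Several of these works allow unknown signs or phases, which (H) excludes. Positive gains are closely related to phase-only compressed sensing, where exact recovery is known for Gaussian matrices \cite{JF}. We know of no earlier theorem giving exact calibration of nonlinear sensors from a bounded number of unknown signals for a prescribed matrix.

That a fixed matrix can act on a random signal like a Gaussian matrix is known in linear problems \cite{KW,DSL}. Our initialization is the generalized Lasso, analyzed for Gaussian matrices in \cite{PV}. Our signal step leaves an estimated support unpenalized, as in \cite{VL}. The proofs borrow Bautin's finiteness argument (see \cite{FY}), resampling in random order \cite{Cha}, decoupling by random subsets \cite{BT}, the entropy bound of \cite{RV}, and a dimension count like that of \cite{Son}.

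\subsection{Contributions}

The number of signals is governed by the ways in which two calibration curves can differ near zero. We call {\it difference} any function $g=\kappa f_d-\kappa'f_{d'}$ with $\kappa,\kappa'\ge0$ and $d,d'\in\DD$.

\begin{definition}
The transfer function has {\rm order at most $R$} if there are integers $1=m_1<\dots<m_R$ and constants $y_0,C_h>0$ such that every difference $g$ satisfies, for some $p\in\R^R$,
\begin{equation}
\Big|g(y)-\sum_{i=1}^Rp_iy^{m_i}\Big|\le C_h|y|\sum_{i=1}^R|p_i|\,|y|^{m_i}\qquad\text{for all }|y|\le y_0 .
\label{order}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:order}
Every transfer function satisfying {\rm(H)} has finite order. Its order is at most the number $r$ of parameters in each of the following cases:
\begin{itemize}
\item[(a)] $f_d=\sum_{i\le r}d_i\phi_i$, where the $\phi_i$ are linearly independent analytic functions vanishing at $0$;
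\item[(b)] $h(z,d)=\sum_{i\le r}d_iz^{m_i}$, with $1=m_1<\dots<m_r$;
\item[(c)] $h(z,d)=d_1\tanh(z/d_2)$, with $d_1,d_2>0$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{main}
Let $h$ satisfy {\rm(H)} and have order at most $R$, and let $P=R+1$. There are constants $C,c>0$, depending only on $h$, $\DD$ and $R$, with the following property. Let $F$ satisfy {\rm(F1)} and {\rm(F2)}, fix any $d_1,\dots,d_M\in\DD$, and suppose that
\[
1/\ve\le K\le\ve s,\qquad \Delta\le\ve .
\]
Then, with probability at least $1-C\ve^c(\log N)^C$ over the signals, the following holds for every admissible noise.
\begin{itemize}
\item[(i)] There is $\gamma\in[\frac12,2]$ such that the iterates of the algorithm of Section~\ref{sec:alg} satisfy
\[
\|X^t-\gamma X\|\le C\,(2^{-t}+\Delta)\,\|X\|\qquad\text{for all }t\ge0 .
\]
\item[(ii)] If $\Delta=0$, the limit $X^\infty=\gamma X$ calibrates every sensor up to the factor $\gamma$. That is, for each $\mu$ the equations $h((AX^\infty)_{\mu l}/\kappa,d)=y_{\mu l}$, $l=1,\dots,P$, have a solution $(\kappa,d)\in[\frac12,2]\times\DD$, and every such solution satisfies $h(z/\kappa,d)=h(z/\gamma,d_\mu)$ for all $z\in\R$.
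\end{itemize}
\end{theorem}

Take $\ve=(\log N)^{-B}$ with $B$ a large constant. The theorem then applies to {\it every} $\pm1/\sqrt M$ matrix satisfying (F1), with probability at least $1-1/\log N$, in the range
\[
(\log N)^B\le K\le s/(\log N)^B .
\]
Random rows of a Hadamard matrix \cite{RV} and partial random circulant matrices \cite{KMR} satisfy (F1) with $s\ge M/{\rm polylog}\,N$. For them $M=K\,{\rm polylog}\,N$ sensors suffice, while about $K$ are needed even with perfect calibration.

\paragraph{The number of signals.} The counting argument of \cite{SCKZ} shows that $r$ signals cannot suffice. Suppose that $P\le r$, that each $d_\mu$ is interior to $\DD$, and that the functions $\partial_{d_i}h(\cdot,d_\mu)$ are linearly independent, as they are in cases (a)--(c). By analyticity, $d\mapsto h(z_\mu,d)\in\R^P$ is then a submersion at $d_\mu$ for almost every $z_\mu$. Hence every small change of $X$ can be compensated by the parameters. So $P=r+1$ is optimal in these three cases.

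\paragraph{The assumptions.} The condition $h(0,d)=0$ cannot simply be dropped. For $h=z+d$, adding the same number to coordinate $i$ of all the signals is compensated by the offsets. This preserves the supports whenever $i$ lies in all of them, and such an $i$ exists with high probability if $N\rho^P\to\infty$. Some condition like (F2) is needed too: with unknown gains, each block of a block-diagonal restricted isometry has its own unknown scale.

\section{The calibration algorithm}\label{sec:alg}

The inputs compatible with the readings of one sensor form a curved subset of $\R^P$. When all $P$ readings are small, (\ref{order}) makes this set almost flat, with a normal direction that does not depend on $d_\mu$. The algorithm iterates on these sensors and uses only this direction.

For $y\in\R^P$ let $V(y)$ be the $P\times R$ matrix with entries $y_l^{m_i}$. Define $\nu_0(y)\in\R^P$ by $\nu_0(y)\cdot q=\det[V(y)\,|\,q]$ for all $q\in\R^P$. This vector is orthogonal to the columns of $V(y)$. For a small constant $\tau>0$, put
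\begin{equation}
\omega(y)=\prod_{l=1}^P(1-|y_l|/\tau)_+,\qquad \nu(y)=\omega(y)\,\nu_0(y/\tau).
\end{equation}
Sensor $\mu$ is {\it active} if $\omega(y_\mu)>0$. We also set $\theta=\ve^{c_1}$ and $k=\lceil\theta K\rceil$. The constants $\tau$ and $c_1$ are fixed in the proof.

\paragraph{Initialization.} Compute
\begin{equation}
X^\circ\in\arg\min\big\{\|\sqrt{\pi/2}\,\sign(Y)-AX'\|\ :\ \|X'\|_1\le PK\big\}.
\label{init}
\end{equation}
Let $\hat\Omega$ be the set of entries of $X^\circ$ of modulus larger than $\theta^2$. Let $X^0$ be the restriction of $X^\circ$ to $\hat\Omega$. Then alternate the next two steps for $t=0,1,\dots$

\paragraph{Sensor step.} For each active $\mu$, find $(\kappa,d)\in[\frac12,2]\times\DD$ minimizing $|\kappa f_d(y_\mu)-(AX^t)_\mu|$ up to an additive error $\Delta$. Put $\xi^t_\mu=\kappa f_d(y_\mu)$.

\paragraph{Signal step.} Let $X^{t+1}$ minimize, subject to $\langle X^0,X'\rangle=\|X^0\|^2$, the convex function
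\begin{equation}
{\cal E}_t(X')+\frac{\|X'_{\hat\Omega^c}\|_1}{\sqrt k},\qquad
{\cal E}_t(X')=\Big(\frac KM\sum_{\mu\ \rm active}\big[\nu(y_\mu)\cdot((AX')_\mu-\xi^t_\mu)\big]^2\Big)^{1/2}.
\label{step}
\end{equation}

The minimum is attained because the objective is a norm of an affine function of $X'$. Both (\ref{init}) and (\ref{step}) are second-order cone programs. The only nonconvex operations are the fits, which have $r+1$ variables each. For $\Delta>0$, a grid of $O(\Delta^{-r-1})$ points is enough for each fit.

\subsection{The algorithm for the product transfer function}

For $h(z,d)=z/d$ with $d>0$, we have $R=1$, $P=2$ and $\nu_0(y)=(-y_2,y_1)$. Then $\nu(y_\mu)\cdot\xi^t_\mu=0$ whatever the fit, so the sensor step disappears. The program (\ref{step}) no longer depends on $t$, and without noise Theorem~\ref{main} gives $X^1=\gamma X$. The same happens whenever the calibration curves are combinations of the monomials $y^{m_i}$.

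\section{Theoretical results}

We first study a single sensor. We then prove an averaging principle, which takes the place of independence between the rows of $F$. Finally we analyze the initialization and the iteration.

The symbol $C_0$ denotes constants that depend on $h,\DD,R$ but {\it not} on $\tau$. Other constants may depend on $\tau$, which is chosen at the end in terms of $C_0$ alone. The symbol $\zeta$ denotes a standard Gaussian vector of the appropriate dimension.

\subsection{The sensors at weak inputs}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By homogeneity we may take $\pi=(\kappa,\kappa',d,d')$ in the compact box $[0,1]^2\times\DD^2$. The difference $g(y,\pi)=\sum_{j\ge1}a_j(\pi)y^j$ is analytic near $y=0$. Fix $\pi_0$. The ring of analytic germs at $(0,\pi_0)$ is local and Noetherian, so the ideal ${\cal I}$ generated by all the $a_j$ is generated by some $a_1,\dots,a_n$.

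The germ $y^{-n-1}(g-\sum_{j\le n}a_jy^j)$ belongs to ${\cal I}+(y^m)$ for every $m$. By Krull's intersection theorem it belongs to ${\cal I}$. Thus, near $(0,\pi_0)$,
\[
\Big|g-\sum_{j\le n}a_jy^j\Big|\le C|y|^{n+1}\sum_{j\le n}|a_j|\le C|y|\sum_{j\le n}|a_j||y|^j .
\]
Finitely many such neighborhoods cover the box. This gives (\ref{order}) with $m_i=i$ and $R$ equal to the largest $n$.

In case (a), the span of the $\phi_i$ has a basis of the form $y^{m_i}(1+O(y))$ with distinct $m_i$. The smallest exponent is $1$ because $f_d'(0)>0$. Expanding $g$ in this basis gives (\ref{order}).

For (b) and (c), suppose first that $\kappa'/\kappa$ lies outside a large compact interval of $(0,\infty)$. Then $|g'(0)|\ge c\max(\kappa,\kappa')$, and (\ref{order}) holds with the linear term alone. Otherwise we may take $\kappa=1$. Both families are closed under rescaling of $z$, so $g=f_d-f_{d''}$ with $d''$ in a larger compact set.

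In case (b), put $z=f_d(y)=(y/d_1)(1+O(y))$. Then
\[
\sum_i(d_i''-d_i)z^{m_i}=h(z,d'')-h(f_{d''}(y),d'')=g(y)\,(d_1''+O(y)),
\]
which gives (\ref{order}). In case (c), $f_d$ is odd, and $d$ is a smooth function of the Taylor coefficients of $f_d$ of degrees $1$ and $3$. If $p_1,p_2$ are those coefficients of $g$, it follows that $|g-p_1y-p_2y^3|\le C|y|^5(|p_1|+|p_2|)$.
\end{proof}

\begin{lemma}\label{lem:sensor}
For every small enough $\tau$ the following holds.
\begin{itemize}
\item[(a)] For every difference $g$ and every $y\in[-\tau,\tau]^P$, \ $|\nu(y)\cdot g(y)|\le C_0\,\tau\,\omega(y)\,|g(y)|$.
\item[(b)] Let $d\in\DD$ and $\alpha,\beta\in\R^P$ with $\sum_l\alpha_l=0$. With $y=h(\zeta,d)$ and $q=\alpha\zeta+\beta$,
\[
C_0^{-1}\,\E\,\omega(y)^2|q|^2\ \le\ \tau^P(\tau^2|\alpha|^2+|\beta|^2)\ \le\ C_0\,\E\,(\nu(y)\cdot q)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $y=\tau\tilde y$.

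(a) By (\ref{order}), $g(y)=V(\tilde y)\tilde p+e$, with $\tilde p_i=\tau^{m_i}p_i$ and $|e|\le C_0\tau|\tilde p|$. Let $\sigma$ be the smallest singular value of $V(\tilde y)$. Then $\sigma|\tilde p|\le|g(y)|+|e|$, and therefore $\sigma|e|\le C_0\tau\max(|g(y)|,|e|)$. Whichever of the two terms is larger, this yields
\[
\sigma\min(|e|,|g(y)|)\le C_0\tau|g(y)| .
\]
The norm $|\nu_0(\tilde y)|$ is the product of the singular values of $V(\tilde y)$, so it is at most $C_0\sigma$. Since $\nu_0\cdot g(y)=\nu_0\cdot e$, we have $|\nu_0\cdot g(y)|\le|\nu_0|\min(|e|,|g(y)|)$. This proves (a).

(b) On $[-1,1]^P$ the density of $\tilde y$ lies between $\tau^P/C_0$ and $C_0\tau^P$, and $\zeta=\tau f_d'(0)\tilde y+O(\tau^2)$, uniformly in $d$. This gives the first inequality. For the second, it is enough to show that the fixed quadratic form
\[
(\alpha,\beta)\mapsto\int_{[-1,1]^P}\prod_l(1-|\tilde y_l|)^2\,\det[V(\tilde y)\,|\,\alpha\tilde y+\beta]^2\,d\tilde y
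\]
is positive definite on $\{\sum_l\alpha_l=0\}$. The error $O(\tau^2|\alpha|)$ in $q$ is then absorbed for small $\tau$.

Suppose that the determinant vanishes identically. Subtracting $\alpha_P$ times the first column turns the last column into $((\alpha_l-\alpha_P)\tilde y_l+\beta_l)_l$. Take $(\tilde y_1,\dots,\tilde y_R)$ in the nonempty open set where the top $R\times R$ minor of $V$ is nonzero. Let $p$ be the combination of the monomials $y^{m_i}$ that interpolates the first $R$ entries of the last column.

The vanishing of the determinant says that $p(\tilde y_P)=\beta_P$ for all $\tilde y_P$. As $p(0)=0$, we get $\beta_P=0$ and $p=0$. Hence $(\alpha_l-\alpha_P)\tilde y_l+\beta_l=0$ on an open set. So $\beta=0$ and all the $\alpha_l$ are equal, which forces $\alpha=0$.
\end{proof}

\subsection{Conventions and tools}

Let $\ell=\log N$. We write $a\lesssim b$ for $a\le C\ell^Cb$. We may assume that $\ve\le1/(C\ell^C)$ with $C$ as large as we wish, since otherwise the theorem is empty.

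A random variable is {\it negligible} if its mean absolute value is $\lesssim\ve^c$ for some constant $c>0$. By Markov's inequality, its modulus is then at most $\ve^{c/2}$ outside an event of probability $\lesssim\ve^{c/2}$. We discard a bounded number of such events.

An estimate holds with overwhelming probability (w.o.p.) if, for any prescribed constant $D$, it fails with probability at most $N^{-D}$ once its constants are adjusted. We replace by zero the entries of $X$ of modulus larger than $\ell$, which changes nothing w.o.p. The quantities whose means we estimate are then bounded by a fixed power of $N$. Exceptions to w.o.p.\ estimates therefore do not affect those means.

We use two published inequalities.
\begin{itemize}
\item[(T1)] {\it Matrix Bernstein inequality} \cite{Tro}. Let $Y_i$ be independent centered symmetric $n\times n$ matrices with $\|Y_i\|_\op\le B$. Put $\sigma^2=\|\sum\E Y_i^2\|_\op$. Then $\|\sum Y_i\|_\op\le C(\sigma\sqrt t+Bt)$ with probability at least $1-2ne^{-t}$. For positive semidefinite summands, centering gives $\|\sum Y_i\|_\op\le C(\|\sum\E Y_i\|_\op+Bt)$ with the same probability.
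\item[(T2)] {\it Chaos inequality} (\cite[Theorem 1.4]{KMR} with Dudley's bound). Let ${\cal U}=-{\cal U}$ be a bounded set of matrices, with covering numbers $n(t)$ in operator norm. For a vector $\sigma$ of independent uniform signs,
\[
\E\sup_{U\in{\cal U}}\|U\sigma\|\le C\sup_{U\in{\cal U}}\|U\|+C\int_0^\infty\sqrt{\log n(t)}\,dt .
\]
\end{itemize}

Let $\Omega$ be the set of nonzero entries of $X$. Let $T_l$ be the support of signal $l$, and $T=\bigcup_lT_l$. W.o.p.\ we have $|T|\le|\Omega|\le2PK$, $\|X\|_1\le PK$, and $\|X^{\!\top}\!X/K-I\|\lesssim\sqrt\ve$.

Splitting vectors into sparse pieces and applying (F1) gives two standard bounds:
\begin{equation}
\rho\|F\|_\op^2\le3\ve,\qquad \|H_{\rm tail}\|+\|FH_{\rm tail}\|\le3\|H\|_1/\sqrt n .
\label{basic}
\end{equation}
Here $H_{\rm tail}$ is an arbitrary matrix $H$ with its $n$ largest entries removed, where $1\le n\le s$.

Before truncation and given the supports, the coordinates of $z_\mu$ are independent Gaussians with variances $\sum_{i\in T_l}A_{\mu i}^2$. By (F2) and (T1), these variances differ from $1$ by $\lesssim\sqrt\ve$ w.o.p. Hence
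\begin{equation}
|\E\psi(z_\mu)-\E\psi(\zeta)|\lesssim\sqrt\ve\qquad\text{for every $1$-Lipschitz }\psi .
\label{gauss}
\end{equation}

\subsection{An averaging principle for a fixed matrix}

It is convenient to append a column $F_0=(1,\dots,1)^{\!\top}/\sqrt M$ to $F$. Test vectors $v$ then have a coordinate $0$, with basis vector $e_0$, on which the signals vanish. For $b\in\R^M$ define the bilinear form
\[
G[b](v,v')=\sum_\mu b_\mu(Fv)_\mu(Fv')_\mu ,
\]
which we identify with its matrix. For $s$-sparse vectors, $|G[b](v,v')|\le C\|b\|_\infty\|v\|\|v'\|$.

In this subsection $n$ is an integer with $1\le n\le K$, and $\delta=\sqrt\ve+\sqrt{n/K}$. Let $\Sigma(S)$ be the set of vectors of norm at most one with at most $n$ nonzero entries outside $S$. A {\it part} of $X$ is obtained by keeping some of its columns and setting a fixed set of rows to zero.

The first lemma writes a nonlinear function of the inputs as a sum of terms, each linear in one block of the signals.

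\begin{lemma}\label{lem:rep}
Let $\chi$ be a part of $X$ and $u=A\chi$. For an integer $1\le L\le K$, split $\{1,\dots,N\}$ into fixed blocks $I_1,\dots,I_L$ of size at most $2N/L$. Let $\chi^a$ be the restriction of $\chi$ to $I_a$, and $u^a=A\chi^a$. Let the functions $\psi_\mu$ be $1$-Lipschitz. There are random vectors $b^a_\mu$ and $b_\mu$ of norm at most one, with $b^a$ depending only on the rows outside $I_a$, such that
\[
\E\max_\mu\Big|\psi_\mu(u_\mu)-\E\psi_\mu(u_\mu)-\sum_ab^a_\mu\cdot u^a_\mu\Big|+\E\max_{\mu,a}|b^a_\mu-b_\mu|\lesssim L^{-1/4}.
\]
Moreover $b^a_\mu=\E[\nabla\tilde\psi_\mu(\bar u^a_\mu)\,|\,\chi]$, where $\tilde\psi_\mu=\E\psi_\mu(\cdot+L^{-1/4}\zeta)$ and the array $\bar u^a$ has the law of $u-u^a$.
\end{lemma}

\begin{proof}
We drop the index $\mu$. It suffices to bound each term in $L^p$ with $p=\lceil\ell\rceil$, since the maxima run over at most $N^2$ indices. By (T1), $\|u^a\|_{L^{2p}}\lesssim L^{-1/2}$. The smoothed function satisfies
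\[
|\tilde\psi-\psi|\le CL^{-1/4},\qquad|\nabla\tilde\psi|\le1,\qquad\|\nabla^2\tilde\psi\|\le CL^{1/4}.
\]

Take an independent copy of $\chi$, with block fields $u'^a$, and independent uniform times $t_0,\dots,t_L\in[0,1]$. Put $u^j(t)=u^j$ if $t_j<t$, and $u^j(t)=u'^j$ otherwise. Define
\[
\bar u^a=\sum_{j\ne a}u^j(t_a),\qquad b^a=\E[\nabla\tilde\psi(\bar u^a)\,|\,\chi],\qquad b=\E\Big[\nabla\tilde\psi\Big(\sum_{j=1}^Lu^j(t_0)\Big)\,\Big|\,\chi\Big].
\]
In the definition of $b^a$ we can replace $t_a$ by $t_0$. Thus $|b^a-b|\le CL^{1/4}(|u^a|+\E|u^a|)$, which gives the second bound.

Now fix the times, and let $\E'$ average over the copy. Telescoping in the order of the times gives
\[
\tilde\psi(u)-\E\tilde\psi(u)=\sum_a\E'\big[\tilde\psi(\bar u^a+u^a)-\tilde\psi(\bar u^a+u'^a)\big]
=\sum_a\E'[\nabla\tilde\psi(\bar u^a)]\cdot u^a+\sum_aD^a ,
\]
where the last equality, read term by term, defines $D^a$. In this order the $D^a$ are martingale differences. Since $u'^a$ is centered and independent of $\bar u^a$, Taylor's formula gives $|D^a|\le CL^{1/4}(|u^a|^2+\E|u^a|^2)$. By Burkholder's inequality,
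\[
\Big\|\sum_aD^a\Big\|_{L^p}\le Cp\Big(\sum_a\|D^a\|_{L^p}^2\Big)^{1/2}\lesssim L^{-1/4}.
\]
Averaging over the times gives the first bound.
\end{proof}

The next two lemmas control one linear term. In the first, the class of test vectors does not depend on the signal.

\begin{lemma}\label{lem:core}
Let $x$ be a part of $X$ with one column. For fixed $b\in[-1,1]^M$ and fixed $S\subset\{1,\dots,N\}$ with $|S|\le4PK$,
\[
\E\sup_{v,v'\in\Sigma(S)}|G[b\,Ax](v,v')|\lesssim\delta .
\]
\end{lemma}

\begin{proof}
We have $G[b\,Ax]=\sum_ix_iG[bA_i]$. For every $q\in\R^M$, conditions (F1), (F2) and (\ref{basic}) give
\begin{equation}
\|F_S^{\top}(bA_iq)\|^2\lesssim\frac{\|q\|^2}K,\qquad
\rho\sum_{i=1}^N\|F_S^{\top}(bA_iq)\|^2=\rho\sum_{j\in S}\sum_{i=1}^N\langle A_i,bF_jq\rangle^2\lesssim\ve\|q\|^2 .
\label{key}
\end{equation}
Each test vector is the sum of a vector supported in $S$ and a vector of $\Sigma=\Sigma(\emptyset)$. This leaves three cases.

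{\it Both vectors supported in $S$.} Apply (T1) to the $S\times S$ blocks of $x_iG[bA_i]$. By (\ref{key}) with $q=Fv$, we have $B\lesssim K^{-1/2}$ and $\sigma^2\lesssim\ve$. The operator norm is therefore $\lesssim\sqrt\ve$ w.o.p.

For the other two cases we need the covering numbers $n_\Sigma(t)$ of $\Sigma$ in the seminorm $\|Av\|_\infty$. The radius of $\Sigma$ is $\lesssim\sqrt{n/K}$. Each $v\in\Sigma$ is a convex combination of $0$ and the vectors $\pm\sqrt n\,e_i$. Sample from this combination and use Hoeffding's inequality (Maurey's argument). For $t$ below the radius, this approximates $v$ within $t$ by an average of $\lesssim n/(Kt^2)$ such vectors. So $\log n_\Sigma(t)\lesssim n/(Kt^2)$. For $t<1/N$ we use the volume bound $\log n_\Sigma(t)\le Cn\log(N/t)$. Together these give
\begin{equation}
\int_0^\infty\sqrt{\log n_\Sigma(t)}\,dt\lesssim\sqrt{n/K}.
\label{entropy}
\end{equation}
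Write $x=\Lambda\sigma$, where $\Lambda={\rm diag}(|x_i|)$ and the signs $\sigma$ are independent of $\Lambda$. By (F1), $\|A\Lambda\|_\op\lesssim\sqrt{M/K}$ w.o.p.

{\it One vector supported in $S$, the other in $\Sigma$.} The supremum equals $\sup_{v\in\Sigma}\|U_v\sigma\|$, where $U_v=F_S^{\top}{\rm diag}(b\,Fv)A\Lambda$. This matrix is linear in $v$, and $\|U_v\|_\op\lesssim\|Av\|_\infty$. By (\ref{key}), its squared Frobenius norm
\[
\|U_v\|^2=\sum_ix_i^2\|F_S^{\top}(bA_i\,Fv)\|^2
\]
is a sum of independent terms of size $\lesssim1/K$, with total mean $\lesssim\ve$. Apply (T1) with $t$ a large multiple of $n\ell$. Take a union bound over $\frac12$-nets of the unit spheres of all $n$-dimensional coordinate subspaces. Since $v\mapsto\|U_v\|$ is a seminorm, we obtain $\sup_{v\in\Sigma}\|U_v\|\lesssim\delta$ w.o.p. Now (T2), applied given $\Lambda$, and (\ref{entropy}) give the claim.

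{\it Both vectors in $\Sigma$.} Apply (T2) to the one-row matrices $U_{v,v'}=(b\,Fv\,Fv')^{\top}A\Lambda$. They satisfy
\[
\|U_{v,v'}-U_{\tilde v,\tilde v'}\|\lesssim\|A(v-\tilde v)\|_\infty+\|A(v'-\tilde v')\|_\infty ,
\]
and $U_{0,0}=0$. By (\ref{entropy}), the result is $\lesssim\sqrt{n/K}$.
\end{proof}

When a test vector is carried by the support of the signals, one correction term survives.

\begin{lemma}\label{lem:self}
Let $x$ be one signal restricted to a fixed set $I$ of rows. For fixed $b\in[-1,1]^M$ and fixed $S\subset\{1,\dots,N\}$ with $|S|\le2PK$,
\[
\E\sup_{v,v'}\Big|G[b\,Ax](v,v')-\frac{\langle x,v\rangle}{\sqrt K}\,G[b](e_0,v')\Big|\lesssim\delta ,
\]
where $v$ ranges over vectors of norm at most one supported in $T\cap I$, and $v'$ over $\Sigma(S)$.
\end{lemma}

\begin{proof}
Expand $G[b\,Ax](v,v')=\sum_{i,j}x_iv_jG[bA_i](e_j,v')$. Let $J$ be a uniformly random subset of $I$. The terms with $i\ne j$ sum to
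\[
4\,\E_J\,G[b\,Ax_J](v_{I\setminus J},v').
\]
Given $J$, the set $S\cup(T\cap(I\setminus J))$ is independent of $x_J$. Lemma~\ref{lem:core}, applied to this set, bounds these terms.

Since $F_{\mu i}^2=1/M+Q_{\mu i}$, the terms with $i=j$ sum to
\[
\frac{\langle x,v\rangle}{\sqrt K}\,G[b](e_0,v')+\sqrt{M/K}\,\langle Q(xv),\,b\,Fv'\rangle .
\]
The last term has modulus $\lesssim\sqrt{M/K}\,\|Q_T\|_\op$. Apply (T1) to $\sum_{i\in T}Q_iQ_i^{\top}$. With (F2), this gives $\|Q_T\|_\op^2\lesssim(\ve^2K+1)/M$ w.o.p., so the last term is $\lesssim\sqrt\ve$.
\end{proof}

For test vectors orthogonal to the signals, the corrections of the different blocks cancel. Such vectors see every sensor through its Gaussian average.

\begin{proposition}[Averaging]\label{prop:avg}
Let $\psi_\mu:\R^P\to\R$ be fixed $1$-Lipschitz functions. Let $\Sigma^\perp$ be the set of $v\in\Sigma(T)$ orthogonal to all the signals. Then
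\[
\E\sup_{v,v'\in\Sigma^\perp}\Big|\sum_\mu\big(\psi_\mu(z_\mu)-\E\psi_\mu(\zeta)\big)(Fv)_\mu(Fv')_\mu\Big|\lesssim\delta^{1/5}.
\]
\end{proposition}

\begin{proof}
All errors below are bounds on the mean of a supremum over $v,v'$. Use (\ref{gauss}), and Lemma~\ref{lem:rep} with $\chi=X$. Up to an error $\lesssim\sqrt\ve+L^{-1/4}$, the form becomes a sum over the $P$ signals $x$ of
\[
\sum_aG[b^aAx^a](v,v'),
\]
where $b^a$ and $b$ now denote the coordinates that correspond to this signal.

Let $v^a$ be the restriction of $v$ to $T\cap I_a$, and $v^{-a}=v-v^a\in\Sigma(T\setminus I_a)$. Split $v'$ in the same way. Conditioning on the rows outside $I_a$ fixes both $b^a$ and $T\setminus I_a$. The term of index $a$ has four pieces.
\begin{itemize}
\item The piece $(v^{-a},v'^{-a})$ is $\lesssim\delta$, by Lemma~\ref{lem:core}.
\item The piece $(v^a,v'^a)$ is $\lesssim L^{-1/2}\|v^a\|\|v'^a\|$, because $\|Ax^a\|_\infty\lesssim L^{-1/2}$ w.o.p. These pieces sum over $a$ to $\lesssim L^{-1/2}$.
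\item By Lemma~\ref{lem:self}, the piece $(v^a,v'^{-a})$ equals $\lambda_aG[b^a](e_0,v'^{-a})$ up to an error $\lesssim\delta$, where $\lambda_a=\langle x^a,v\rangle/\sqrt K$. The fourth piece is symmetric.
\end{itemize}
W.o.p.\ $\|x^a\|^2\lesssim K/L$, so $|\lambda_a|\lesssim\|v^a\|/\sqrt L$. Replacing each $G[b^a](e_0,v'^{-a})$ by the common value $G[b](e_0,v')$ therefore costs
\[
\lesssim\sum_a\frac{\|v^a\|}{\sqrt L}\big(\|b^a-b\|_\infty+\|v'^a\|\big)\le\max_a\|b^a-b\|_\infty+L^{-1/2}.
\]
After this replacement the sum vanishes, because $\sum_a\lambda_a=\langle x,v\rangle/\sqrt K=0$. The total error is $\lesssim L\delta+L^{-1/4}$. Take $L=\lceil\delta^{-4/5}\rceil$, which is at most $K$.
\end{proof}

\subsection{The initial estimate}

For $q\in\R^M$ define the seminorm
\[
[q]=\sup_{0\ne v\in\R^N}\frac{|\langle q,Fv\rangle|}{\sqrt M\,(\|Fv\|+\|v\|_1/\sqrt K)} .
\]
It satisfies $[q]\le\|q\|/\sqrt M$ and $[b\,Ax]\le\|G[b]x\|_\infty$.

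\begin{lemma}\label{lem:lin}
Let $x$ be one signal and $z=Ax$. If $\psi:\R\to\R$ is $1$-Lipschitz and $\E\psi(\zeta)=\E\zeta\psi(\zeta)=0$, then $\E\,[\psi(z)]\lesssim\ve^{1/60}$, where $[\,\cdot\,]$ is the seminorm above.
\end{lemma}

\begin{proof}
First let $\chi$ be any part of $X$ with one column, $u=A\chi$, and $\varphi$ any $1$-Lipschitz function. Combine Lemma~\ref{lem:rep} for $L=\lceil\ve^{-2/5}\rceil$ with Lemma~\ref{lem:core} for $S=\emptyset$ and $n=1$. This bounds the largest matrix entry:
\begin{equation}
\E\|G[\varphi(u)-\E\varphi(u)]\|_\infty\lesssim L\sqrt\ve+L^{-1/4}\lesssim\ve^{1/10}.
\label{max}
\end{equation}

Now apply Lemma~\ref{lem:rep} to $\psi(z)$, this time with $L=\lceil\ve^{-1/15}\rceil$. Put $\hat b^a=b^a-\E b^a$. Up to an error whose maximum norm has mean $\lesssim L^{-1/4}$,
\[
\psi(z)=\E\psi(z)+\sum_a(\E b^a)\,Ax^a+\sum_a\hat b^aAx^a .
\]
The entries of the first term are $\lesssim\sqrt\ve$, by (\ref{gauss}).

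Gaussian integration by parts gives $\E\tilde\psi'(\zeta)=\E\zeta\tilde\psi(\zeta)=O(L^{-1/4})$. Since $\tilde\psi'$ is $CL^{1/4}$-Lipschitz, (\ref{gauss}) gives
\[
|\E b^a_\mu|\lesssim L^{-1/4}+L^{1/4}(\sqrt\ve+L^{-1/2})\lesssim L^{-1/4}.
\]
The blocks are independent and centered, so each entry of the second term has root mean square $\lesssim L^{-1/4}$.

For the third term, condition on $\hat b^a$, which is independent of $x^a$. The rows of $G[\hat b^a]$ have norm at most $C\|F\|_\op$. Hence (T1) and (\ref{basic}) give, w.o.p.,
\[
[\hat b^aAx^a]\le\|G[\hat b^a]x^a\|_\infty\lesssim\sqrt\ve+\|G[\hat b^a]\|_\infty .
\]
Jensen's inequality and (\ref{max}), applied to $\tilde\psi'$ and the part $x-x^a$, give $\E\|G[\hat b^a]\|_\infty\lesssim L^{1/4}\ve^{1/10}$. Summing over $a$, the total is $\lesssim L^{-1/4}+L^{5/4}\ve^{1/10}\lesssim\ve^{1/60}$.
\end{proof}

\begin{proposition}\label{prop:init}
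If $c_1>0$ is small enough, then outside an event of negligible probability, for every admissible noise,
\[
\|X^0-X\|\le C\theta^2\sqrt K,\qquad|\Omega\,\triangle\,\hat\Omega|\le C\theta^2K .
\]
\end{proposition}

\begin{proof}
Let $\eta=\ve^{1/120}\ge\Delta$. Let $\varphi(z)$ be $z/\eta$ clipped to $[-1,1]$, and put $\psi(z)=\varphi(z)-z\,\E\zeta\varphi(\zeta)$. Lemma~\ref{lem:lin} applies to $\eta\psi/2$. By (H), each reading has the sign of $z+w$. Thus, entrywise and for any noise,
\[
|\sign(y)-\sqrt{2/\pi}\,z-\psi(z)|\le2\cdot{\bf 1}_{|z|\le\eta}+\eta|z| .
\]
By (\ref{gauss}), the right-hand side has mean square $\lesssim\eta+\sqrt\ve/\eta$. Hence the seminorm $[\,\cdot\,]$ of each column of $E=\sqrt{\pi/2}\,\sign(Y)-Z$ is bounded by a negligible variable $\delta_0$ that depends only on $X$.

Since $X$ is feasible in (\ref{init}), the error $H=X^\circ-X$ satisfies $\|AH\|^2\le2\langle E,AH\rangle$ and $\|H\|_1\le2PK$. Therefore
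\[
\|FH\|^2\le C\delta_0\sqrt K\,(\|FH\|+\sqrt K).
\]
By (F1), and (\ref{basic}) with $n=s$, we also have $\|H\|\le C\|FH\|+C\sqrt{\ve K}$. So $\|H\|/\sqrt K$ is bounded by a negligible variable. For small $c_1$ we may therefore assume that $\|H\|\le\theta^4\sqrt K$.

At most $\theta^4K$ entries of $H$ then exceed $\theta^2$ in modulus. W.o.p., at most $C\theta^2K$ nonzero entries of $X$ have modulus at most $2\theta^2$. Every element of $\Omega\triangle\hat\Omega$ is of one of these two kinds. Finally, $\|X^0-X\|\le\|H\|+\theta^2\sqrt{|\Omega|}$.
\end{proof}

\subsection{Convergence and calibration}

We measure an error $H\in\R^{N\times P}$ on the active sensors, along the normal direction and in all directions:
\[
\NN(H)^2=\sum_\mu\big(\nu(y_\mu)\cdot(FH)_\mu\big)^2,\qquad\MM(H)^2=\sum_\mu\omega(y_\mu)^2|(FH)_\mu|^2 .
\]
Both seminorms are at most $C_0\|FH\|$. Put $\tau_*=\tau^{1+P/2}$.

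\begin{proposition}\label{prop:coercive}
Outside an event of negligible probability, the following holds for every admissible noise. If $H$ has at most $2k$ nonzero entries outside $\Omega$, and $|\langle X,H\rangle|\le\theta\sqrt K\|H\|$, then
\[
\MM(H)+\tau_*\|H\|\le C_0\,\NN(H).
\]
\end{proposition}

\begin{proof}
Let $\|H\|=1$. In this proof, a negligible error is one bounded by a negligible variable that depends neither on $H$ nor on the noise.

Write $H=XB/\sqrt K+H^\perp$ with $X^{\!\top}\!H^\perp=0$. Then $B$ equals $X^{\!\top}\!H/\sqrt K$ up to a negligible error. The trace of the latter matrix has modulus at most $\theta$. Its entry $(l,l')$ with $l\ne l'$ has modulus at most $\ell\sqrt{(|T_l\cap T_{l'}|+2k)/K}$, which is negligible since $\E|T_l\cap T_{l'}|\le\rho K$. So $B={\rm diag}(\alpha)$ up to a negligible error, for some $\alpha$ with $\sum_l\alpha_l=0$.

Put $\beta=FH^\perp$. Up to negligible errors, $|\alpha|^2+\|H^\perp\|^2=1$, and $FH$ agrees in Frobenius norm with the matrix whose rows are $\alpha z_\mu/\sqrt M+\beta_\mu$. By (F1), $\|\beta\|^2\ge\|H^\perp\|^2/2$. Hence
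\[
\Phi:=\tau^P(\tau^2|\alpha|^2+\|\beta\|^2)\ge\tau_*^2/4 .
\]

The functions $z\mapsto\nu(h(z,d))$ and $z\mapsto\omega(h(z,d))$ are Lipschitz and have bounded support, uniformly in $d\in\DD$. Removing the noise therefore changes $\NN(H)$ and $\MM(H)$ by $O(\Delta)$.

Now expand the squares. We obtain a bounded number of terms $G[\psi(z)](v,v')$, with bounded coefficients. Each $\psi_\mu$ is uniformly Lipschitz and does not depend on $H$. Each of $v,v'$ is either $e_0$ or a column of $H^\perp$, so it lies in $\Sigma^\perp$ for $n=2k$. Proposition~\ref{prop:avg} shows that, up to a negligible error,
\[
\NN(H)^2=\sum_\mu\E_\zeta\big[\nu(h(\zeta,d_\mu))\cdot(\alpha\zeta/\sqrt M+\beta_\mu)\big]^2 ,
\]
where $\alpha$ and $\beta$ are held fixed. The analogous formula holds for $\MM(H)^2$.

By Lemma~\ref{lem:sensor}(b), $\NN(H)^2\ge\Phi/C_0$ and $\MM(H)^2\le C_0\Phi$, up to negligible errors. These errors are absorbed because $\Phi\ge\tau_*^2/4$.
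\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
We work on the events of Propositions~\ref{prop:init} and~\ref{prop:coercive}. Put $\gamma=\|X^0\|^2/\langle X^0,X\rangle$. Then $\gamma\in[\frac12,2]$, and $\gamma X$ is feasible in (\ref{step}). Let $H^t=X^t-\gamma X$.

{\it The sensor step.} For an active sensor, the pair $(\gamma,d_\mu)$ is a candidate in the fit, and $\gamma f_{d_\mu}(y_\mu)=\gamma(z_\mu+w_\mu)$. Hence
\[
|\gamma f_{d_\mu}(y_\mu)-\xi^t_\mu|\le2|(AH^t)_\mu|+C\Delta .
\]
The vector on the left is a difference evaluated at $y_\mu$. Lemma~\ref{lem:sensor}(a) gives
\[
|\nu(y_\mu)\cdot(\gamma z_\mu-\xi^t_\mu)|\le C_0\tau\,\omega(y_\mu)|(AH^t)_\mu|+C\Delta .
\]
Summing the squares over the sensors, we get
\begin{equation}
{\cal E}_t(\gamma X)\le C_0\tau\,\MM(H^t)+C\Delta\sqrt K .
\label{fit}
\end{equation}

{\it The signal step.} Write $H=H^{t+1}$, and let $e$ be the $\ell_1$ norm of $H$ outside $\Omega\cup\hat\Omega$. Compare the objective (\ref{step}) at $X^{t+1}$ and at $\gamma X$. Since $\NN(H)\le{\cal E}_t(X^{t+1})+{\cal E}_t(\gamma X)$, we obtain
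\begin{equation}
\NN(H)+\frac e{\sqrt k}\le2{\cal E}_t(\gamma X)+\frac{\|H_{\Omega\setminus\hat\Omega}\|_1}{\sqrt k}\le2{\cal E}_t(\gamma X)+C\sqrt\theta\,\|H\| .
\label{opt}
\end{equation}

Let $\bar H$ keep the entries of $H$ in $\Omega\cup\hat\Omega$ and the $k$ largest others. It has at most $2k$ nonzero entries outside $\Omega$. Also $\langle X^0,\bar H\rangle=\langle X^0,H\rangle=0$, so
\[
|\langle X,\bar H\rangle|\le\|X-X^0\|\,\|\bar H\|\le\theta\sqrt K\|\bar H\| .
\]
Apply Proposition~\ref{prop:coercive} to $\bar H$. Bound $H-\bar H$ by (\ref{basic}), applied to the restriction of $H$ to the complement of $\Omega\cup\hat\Omega$. This gives
\begin{equation}
\MM(H)+\tau_*\|H\|\le C_0\big(\NN(H)+e/\sqrt k\big).
\label{inj}
\end{equation}

{\it Contraction.} Combine (\ref{fit}), (\ref{opt}) and (\ref{inj}), and absorb the term in $\sqrt\theta$ on the left:
\[
\MM(H^{t+1})+\tfrac12\tau_*\|H^{t+1}\|\le C_0\tau\,\MM(H^t)+C\Delta\sqrt K .
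\]
The constant $C_0$ does not depend on $\tau$. We fix $\tau$ so that Lemma~\ref{lem:sensor} applies and $C_0\tau\le\frac12$. Initially $\MM(H^0)+\|H^0\|\le C\sqrt K$, by (F1). Induction gives $\|H^t\|\le C(2^{-t}+\Delta)\sqrt K$. Since $\|X\|\ge\sqrt K$, this proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The pair $(\gamma,d_\mu)$ is a solution, so only uniqueness remains.

Let $\vartheta(\kappa,d)\in\R^R$ collect the Taylor coefficients of $\kappa f_d$ of degrees $m_1,\dots,m_R$. This vector determines the response $h(\cdot/\kappa,d)$. Indeed, if $p_i$ is the first nonzero coefficient in (\ref{order}), then $g(y)=p_iy^{m_i}+O(y^{m_i+1})$. So two curves with the same $\vartheta$ have $p=0$ and agree near zero. Their inverses then agree on $\R$ by analyticity.

Fix $\mu$ and an integer $n$. Let ${\cal B}$ be the set of pairs $(\vartheta(\kappa,d),z)$ such that
\[
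\kappa\in[\tfrac14,4],\quad d\in\DD,\quad z\in[-n,n]^P,\quad\vartheta(\kappa,d)\ne\vartheta(1,d_\mu),\quad h(z/\kappa,d)=h(z,d_\mu).
\]
This set is globally subanalytic. Its fiber over each $\vartheta$ is finite, because two distinct analytic functions agree at finitely many points of $[-n,n]$.

The dimension of a globally subanalytic set does not increase under projection, and is preserved by projections with finite fibers \cite{DM}. Hence the projection of ${\cal B}$ onto the variable $z$ has dimension at most $R<P$. It therefore has Lebesgue measure zero.

Given the supports, every $z_\mu$ has a Gaussian density w.o.p., as noted before (\ref{gauss}). On this event $z_\mu$ almost surely avoids these null sets, for all $n$ and $\mu$. For a solution $(\kappa,d)$ of the equations in (ii), we have $\kappa/\gamma\in[\frac14,4]$ and $h(\gamma z_\mu/\kappa,d)=h(z_\mu,d_\mu)$. It follows that $\vartheta(\kappa/\gamma,d)=\vartheta(1,d_\mu)$, which is the claim.
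\end{proof}

\section{Conclusion}

We have shown that blind calibration of nonlinear sensors needs neither a random matrix nor random distortion parameters. For any flat restricted isometry and any analytic transfer function satisfying (H), a constant number of Gauss-Bernoulli signals determines the signals and all the sensors from noiseless readings, up to one scale factor. This holds at sparsities from polylogarithmic up to a polylogarithmic factor below the order of the restricted isometry. For the three families of Proposition~\ref{prop:order}, the number of signals is the minimum $r+1$.

The powers of $\log N$ produced by the proof are large, and we have not optimized them. In particular, the theorem does not locate the phase transition at fixed $K/N$ and $M/N$ studied in \cite{SCKZ}. It also leaves out unknown phases and unknown offsets. Finally, the order of a general transfer function may exceed its number of parameters. We do not know the smallest number of signals that an efficient algorithm needs in that case.

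\end{document}
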